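\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{float,algorithm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\brox}{brox}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{A curse of dimension for ball-proximal optimization\\ on Hadamard manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Riemannian ball-proximal point method with radius $t$ finds a minimizer of a convex function on any Hadamard manifold in $\lceil\rho^2\rceil$ steps, where $\rho t$ bounds the initial distance to the solution set. In $\R^n$, cutting planes reduce the number of ball subproblems to $O(n\log\rho)$. We prove that no comparable reduction is possible on Hadamard manifolds. For each $\varepsilon\in(0,1)$, every randomized algorithm needs $\Omega(\rho\min\{2^{cn},\rho^{1-\varepsilon}\})$ ball queries on some smooth $n$-dimensional Hadamard manifold, where $c=c(\varepsilon)>0$. This holds even if the algorithm knows the manifold and each query reveals the objective on the whole ball. The exponent $2$ is therefore optimal among all algorithms as soon as $n/\log\rho\to\infty$. We also show that some growth of the dimension is necessary. For fixed $n$, an explicit variant with geodesic averaging needs only $\rho^{1+o(1)}$ steps, with no lower bound on the curvature, although the plain method can need $(1-o(1))\rho^2$ steps on a surface.
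\end{abstract}

\noindent{\bf Keywords:} ball-proximal point method, oracle complexity, lower bounds, cutting planes, Hadamard manifolds.

\medskip
\noindent{\bf AMS subject classification:} 90C25, 90C60, 53C20, 68Q17.

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{eq:problem}
\min_{p\in\M}f(p),
\end{equation}
in which $\M$ is an $n$-dimensional Hadamard manifold and $f:\M\to\R\cup\{+\infty\}$ is proper, lower semicontinuous and geodesically convex, with a nonempty solution set $\Omega^*$. The objective is accessed through a \emph{ball oracle} of radius $t>0$. Given $y\in\M$, the oracle returns a point
\[
y^+\in\brox^t_f(y):=\arg\min\{f(q):\ d(q,y)\le t\}
\]
and the value $f(y^+)$. We are given $p_0\in\operatorname{dom}f$ and $\rho\ge1$ with $\dist(p_0,\Omega^*)\le\rho t$.

In Euclidean space this oracle was studied by Carmon et al.\ \cite{Carmon}. Gruntkowska et al.\ \cite{GLRR} proved that the iteration $p_{k+1}=p_k^+$ reaches $\Omega^*$ within $\lceil\rho^2\rceil$ steps. Babu, Ferreira, Prudente, Yao and Zhao \cite{Babu} obtained the same bound for the Riemannian ball-proximal point method (RB--PPM). Their bound involves neither the dimension nor the curvature, and they propose the method as a benchmark for algorithms built on ball subproblems.

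In $\R^n$ this benchmark is easy to beat unless $n$ is very large. Richt\'arik and Li \cite{RL} showed that the method itself stops after $O_n(\rho)$ steps, and that the quadratic count is asymptotically sharp for it when the dimension is unrestricted. Other algorithms do much better. A nonoptimal answer gives a halfspace, bounded by a hyperplane through $y$, that contains the $t$-neighbourhood of $\Omega^*$. The centre-of-gravity method \cite{NY} therefore finds a minimizer with $O(n\log(1+\rho))$ calls. Rusciano \cite{Rusciano} extended cutting planes to Hadamard manifolds, but his bound involves the volume of the search region, which is uncontrolled without a lower curvature bound. This leaves the question of how much finite dimension is worth in the curvature-free setting of \cite{Babu}.

Let $\cN(n,\rho)$ be the least $T$ with the following property: for every $n$-dimensional $\M$ and all $p_0$ and $t$, some randomized algorithm solves each instance of \eqref{eq:problem} as above, with probability at least $1/2$, in at most $T$ oracle calls. The algorithm knows $\M,p_0,t,\rho$ and may compute without limit. By \cite{Babu}, $\cN(n,\rho)\le\lceil\rho^2\rceil$. We prove the following results.

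\begin{itemize}
\item The complexity grows exponentially with the dimension until it nearly reaches $\rho^2$. For each $\varepsilon\in(0,1)$ there is $c>0$ such that, for all $n\ge2$ and $\rho\ge1$,
\[
\cN(n,\rho)+1\ \ge\ c\,\rho\,\min\{2^{cn},\rho^{1-\varepsilon}\}.
\]
This is our main result, Theorem~\ref{thm:lower}. It rules out every bound of the form $2^{o(n)}\rho^{2-\varepsilon}$. It also shows that RB--PPM is optimal up to a factor $\rho^{o(1)}$ once $n/\log\rho\to\infty$.

\item Some growth of the dimension is necessary. For fixed $n\ge2$, a deterministic method that uses only ball steps, comparisons of values, distances and points on geodesic segments gives
\[
\cN(n,\rho)\ \le\ C_n\,\rho\,\exp\bigl(C_n(\log\rho)^{1-1/n}\bigr);
\]
see Theorem~\ref{thm:upper}. Hence $\cN(n,\rho)=\rho^{1+o(1)}$ in each fixed dimension $n\ge2$.

\item RB--PPM itself does not attain this rate. On one Hadamard surface of bounded curvature it can take $(1-o(1))\rho^2$ steps (Proposition~\ref{prop:surface}), so the linear bound of \cite{RL} does not extend to Hadamard manifolds.
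\end{itemize}

The closest lower bounds concern first-order oracles. Hamilton and Moitra \cite{HM} and Criscitiello and Boumal \cite{CB} use negative curvature to hide a minimizer among many distant candidates, and we borrow this idea. The bound in \cite{CB} for a cutting-planes game in hyperbolic space is essentially linear in $n$. The recent tight bounds of Criscitiello \cite{Cri} and Wu et al.\ \cite{Wu} use a dimension proportional to the number of queries, as in the classical construction \cite{NY}. Here the dimension is logarithmic in the number of queries.

Our manifolds are twisted versions of the warped products of Bishop and O'Neill \cite{BO}. They are built over Euclidean polyhedra obtained by refining a staircase recursively in fresh coordinates. Such staircases are related to long self-contracted curves \cite{MP,DDDL}. We recall an informal announcement by S.~Bubeck of exponentially long Euclidean gradient curves, which we do not use. A long trajectory slows down one method, whereas we must obstruct all methods. For the upper bound, the use of geodesic simplices to detect dimension follows Kleiner \cite{Kleiner}, and the extraction of nearly orthogonal configurations from a long trajectory is in the spirit of \cite{LOZ}. Ohta's length estimates on Hadamard manifolds \cite{Ohta} depend on the geometry beyond the dimension.

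Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:upper} treats fixed dimension, and Section~\ref{sec:final} discusses the scope of the results.

\section{Notation and terminology}\label{sec:notation}

We write $\B(p,r)$ for the closed ball, $\gamma_{pq}:[0,1]\to\M$ for the geodesic from $p$ to $q$, and $\cP_C$ for the projection onto a nonempty closed convex set $C$. The following facts are standard \cite{BH}. The manifold $\M$ is homeomorphic to $\R^n$, the function $\dist(\cdot,C)$ is convex, and the maps $\cP_C$ and $p\mapsto\gamma_{pq}(\theta)$ are nonexpansive.

The \emph{weighted mean} of points $w_1,\dots,w_k$ with positive weights $\lambda_i$ of sum one is the inductive mean $\bar w_k$ of Sturm \cite{Sturm}. It is defined by $\bar w_1=w_1$ and $\bar w_i=\gamma_{\bar w_{i-1}w_i}\bigl(\lambda_i/(\lambda_1+\dots+\lambda_i)\bigr)$. By induction,
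\begin{equation}\label{eq:jensen}
d(\bar w_k,z)\le\sum_{i=1}^k\lambda_i\,d(w_i,z),\qquad\forall z\in\M.
\end{equation}

\begin{lemma}\label{le:step}
Let $y\in\operatorname{dom}f$ and $y^+\in\brox_f^t(y)\setminus\Omega^*$. If $f(z)\le f(y^+)$, then $d(y,z)\ge t$ and $d(y^+,z)\le d(y,z)$.
\end{lemma}
\begin{proof}
By \cite[Section 3.2]{Babu}, $y^+$ is the only minimizer of $f$ on $\B(y,t)$, and $d(y,y^+)=t$. The closed convex set $\{f\le f(y^+)\}$ thus meets $\B(y,t)$ only at $y^+$. So $y^+$ is the projection of $y$ onto this set, and both claims follow.
\end{proof}

We shall also use the topological Radon theorem.

\begin{theorem}[Bajm\'oczy and B\'ar\'any \cite{BB}]\label{thm:radon}
For every continuous map from an $(n+1)$-dimensional simplex to $\R^n$, there are two disjoint faces whose images intersect.
\end{theorem}

\subsection{Twisted products}

All our examples have the following form. The case in which $\varphi$ does not depend on $s$ is in \cite{BO}.

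\begin{lemma}\label{le:twist}
Let $E$ be a Euclidean space. Let $\varphi:E\times\R\to(0,\infty)$ be smooth, convex in its first variable, and bounded away from zero on $X\times\R$ for each bounded $X\subset E$. Then $E\times\R$ with the metric $\|dx\|^2+\varphi(x,s)^2ds^2$ is a Hadamard manifold. Along every geodesic, $s$ is monotone and
\begin{equation}\label{eq:geodesic}
x''=(s')^2\,\varphi\,\nabla_x\varphi .
\end{equation}
\end{lemma}
\begin{proof}
A curve of finite length has bounded $x$-component, hence bounded $s$-component. So the metric is complete. For the orthonormal coframe $\theta^0=\varphi\,ds$, $\theta^i=dx^i$, the connection forms are $\omega^0_i=\partial_i\varphi\,ds$ and $\omega^i_j=0$. The curvature forms are $\Omega^0_i=\sum_j\partial_{ij}\varphi\,dx^j\wedge ds$ and $\Omega^i_j=0$. The plane spanned by orthonormal vectors $X,Y$ therefore has curvature
\begin{equation}\label{eq:curv}
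-\varphi^{-1}\,\nabla^2_x\varphi(V,V)\le0,\qquad V=\theta^0(Y)\,dx(X)-\theta^0(X)\,dx(Y).
\end{equation}
The geodesic equations are \eqref{eq:geodesic} and $(\varphi^2s')'=\varphi\,\partial_s\varphi\,(s')^2$. Straight lines with constant $s$ solve them. By uniqueness, $s'$ vanishes identically or nowhere.
\end{proof}

\section{Lower bound for the ball oracle}\label{sec:lower}

We construct a deep binary tree of nested convex sets in which siblings are far apart. Section~\ref{sec:poly} builds a long sequence of gaps between polyhedra in a Euclidean space of small dimension. Section~\ref{sec:tree} makes the space branch at every gap, using one extra coordinate in total. Section~\ref{sec:count} shows that a query descends only two levels of the tree on average.

\subsection{Compatible polyhedra}\label{sec:poly}

For a polyhedron $A$ in a Euclidean space $E$, let $N_A(x)$ be its outward normal cone at $x\in A$. It is generated by the gradients of the active constraints. In particular, the normal cone of an intersection of polyhedra is the sum of their normal cones.

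\begin{definition}
Polyhedra $A,C\subset E$ are \emph{compatible} if they intersect and $\langle\nu,\nu'\rangle\ge0$ for all $x\in A\cap C$, $\nu\in N_A(x)$ and $\nu'\in N_C(x)$.
\end{definition}

\begin{lemma}\label{le:compatible}
If $A$ and $C$ are compatible, then $\langle x-\cP_Ax,\,x-\cP_Cx\rangle\ge0$ for all $x\in E$.
\end{lemma}
\begin{proof}
Let $z\in C$ and $y=\cP_{A\cap C}z$. Write $z-y=\nu+\nu'$ with $\nu\in N_A(y)$ and $\nu'\in N_C(y)$. Then $0\ge\langle\nu',z-y\rangle\ge\|\nu'\|^2$, so $\nu'=0$ and $\cP_Az=y$. Thus $\cP_A(C)\subset C$.

For $h=\dist^2(\cdot,C)$ it follows that $h(\cP_Ax)\le\|\cP_Ax-\cP_A\cP_Cx\|^2\le h(x)$. The function $h$ is convex with gradient $2(x-\cP_Cx)$. Hence $2\langle x-\cP_Cx,\cP_Ax-x\rangle\le h(\cP_Ax)-h(x)\le0$.
\end{proof}

\begin{definition}\label{def:corridor}
A \emph{corridor} of length $K\ge1$ and size $D>0$ in $E$ consists of a unit vector $e$ and polyhedra $A_1,\dots,A_{K+1}$ and $C_0,\dots,C_K$ with the following properties.
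\begin{enumerate}[label=\textup{(S\arabic*)}]
\item $A_{K+1}$ and $C_0$ contain the line $\R e$, and $A_k\subset A_{K+1}$, $C_k\subset C_0$ for $1\le k\le K$.
\item For $1\le k\le K$, we have $\dist(A_k,C_k)\ge6$, and $-\sigma e\in A_k$, $\sigma e\in C_k$ for all $\sigma\ge D$.
\item For $0\le k<j\le K+1$, the sets $A_j$ and $C_k$ are compatible and share a point $x$ with $|\langle x,e\rangle|\le D$.
\item Let $x\in A_{K+1}\cap C_0$ with $|\langle x,e\rangle|>D$. If $x\in A_k$, then $N_{A_k}(x)=N_{A_{K+1}}(x)$. If $x\in C_k$, then $N_{C_k}(x)=N_{C_0}(x)$.
\end{enumerate}
\end{definition}

By (S1), the sets $A_{K+1}$ and $C_0$ are invariant under translation along $e$, so their normals are orthogonal to $e$. By (S2), normals $\nu$ of $A_k$ satisfy $\langle\nu,e\rangle\ge0$, and normals $\nu'$ of $C_k$ satisfy $\langle\nu',e\rangle\le0$. A corridor of size $D$ is also a corridor of any larger size.

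The model to keep in mind is $A_k=\{x_k\le0\}$, $C_k=\{x_k\ge6\}$ in $\R^K$. A segment of length $6\sqrt K$ crosses all $K$ gaps, but each gap uses its own coordinate. The next lemma places $m$ copies of a corridor along a staircase, and lets all copies share the same transverse coordinates. Put $H_m=1+\frac12+\dots+\frac1m$.

\begin{lemma}\label{le:refine}
Let $m\ge2$. If $E$ contains a corridor of length $K$ and size $D$, then a Euclidean space of dimension $\dim E+m-1$ contains a corridor of length $mK$ and size $D'=850H_m\sqrt m\,D$.
\end{lemma}
\begin{proof}
\emph{The space.} Define the $m\times m$ matrix $W$ by $W_{ii}=0$ and $W_{il}=1/(4H_m|i-l|)$ for $i\ne l$. Its row sums are at most $1/2$. Hence $\Gamma=(I-W)^{-1}=\sum_{r\ge0}W^r$ is symmetric and positive definite, and
\begin{equation}\label{eq:gamma}
\Gamma_{ii}\ge1,\qquad \Gamma_{il}\ge W_{il}\ge0,\qquad \sum_l\Gamma_{il}\le2 .
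\end{equation}
Give $\R^m$ the inner product $\langle x,y\rangle=x^\top\Gamma y$. Let $v_1,\dots,v_m$ be the standard basis and $\one=\sum_iv_i$, so that $\|\one\|^2\le2m$. Besides the coordinates $x_l$, we use the linear functions
\[
\tau_i(x)=\frac{\langle v_i,x\rangle}{\|v_i\|}=\frac{(\Gamma x)_i}{\sqrt{\Gamma_{ii}}},\qquad
\bar x=\frac{\langle\one,x\rangle}{\|\one\|^2}.
\]
Here $\bar x$ is a convex combination of the coordinates of $x$, and $\|\nabla\tau_i\|=1$. Since $\nabla x_l=(I-W)v_l$ and $\nabla\bar x=\one/\|\one\|^2$, we have, for $l\ne i$,
\begin{equation}\label{eq:signs}
\langle\nabla x_l,\nabla x_i\rangle\le0,\quad
\langle\nabla x_l,\nabla\tau_i\rangle=0,\quad
\langle\nabla\bar x,\nabla x_i\rangle=\|\nabla\bar x\|^2,\quad
\langle\nabla\bar x,\nabla\tau_i\rangle\ge0 .
\end{equation}
The new space is the orthogonal product $E'=\R^m\times e^\perp$, with unit vector $e'=(\one/\|\one\|,0)$.

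\smallskip
\emph{The polyhedra.} Put $R=100H_mD$. For $x\in\R^m$ and $1\le i\le m$, define $\xi^i\in\R^m$ by
\[
\xi^i_l=x_l-R\ \ (l<i),\qquad \xi^i_i=x_i,\qquad \xi^i_l=x_l+R\ \ (l>i).
\]
Let $b^i_i=4D$ and $b^i_l=D$ for $l\ne i$. For $1\le i\le m$ and $1\le k\le K$, let $A'_{(i-1)K+k}$ be the set of $(x,u)\in E'$ satisfying the left column below, and $C'_{(i-1)K+k}$ the set satisfying the right column:
\begin{align*}
&\text{(a1)}\quad \xi^i_l\le b^i_l\quad\forall l, &&\text{(c1)}\quad \xi^i_l\ge-b^i_l\quad\forall l,\\
&\text{(a2)}\quad x_l-\bar x\le4R\quad\forall l, &&\text{(c2)}\quad \bar x-x_l\le4R\quad\forall l,\\
&\text{(a3)}\quad \tau_i(\xi^i)e+u\in A_k, &&\text{(c3)}\quad \tau_i(\xi^i)e+u\in C_k.
\end{align*}
We call $i$ the \emph{stage} of these sets. The set $A'_{mK+1}$ is defined by (a2) and $u\in A_{K+1}$, and we regard the latter as its condition (a3). Likewise, $C'_0$ is defined by (c2) and $u\in C_0$.

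\smallskip
\emph{Properties (S1), (S2) and (S4).} Property (S1) is immediate. The gap in (S2) is inherited because $(x,u)\mapsto\tau_i(\xi^i)e+u$ is $1$-Lipschitz. Note that $D'\ge6R\|\one\|$. If all coordinates of $x$ are at most $-2R$, then all coordinates of $\xi^i$ are at most $-R$. In that case (a1) holds strictly and, by \eqref{eq:gamma}, $\tau_i(\xi^i)\le-R<-D$. This shows that $-\sigma e'$ lies in every $A'$-set for $\sigma\ge D'$.

Now let $(x,u)\in A'_{(i-1)K+k}\cap C'_0$ with $|\langle(x,u),e'\rangle|>D'$. Then $|\bar x|>6R$, and $|x_l-\bar x|\le4R$ for all $l$. Condition (a1) excludes $\bar x>6R$, so all $x_l<-2R$. Hence (a1) is inactive, and by the old (S4) the normals from (a3) are those of the condition $u\in A_{K+1}$. This proves (S4) for the $A'$-sets. The arguments for the $C'$-sets are the same with signs reversed.

\smallskip
\emph{Common points in (S3).} Fix sets $A'$ and $C'$ such that $A'$ has the larger index. If $A'=A'_{mK+1}$ or $C'=C'_0$, one of the points $\pm D'e'$ will do. Otherwise let $j$ be the stage of $A'$ and $i\le j$ that of $C'$.

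If $i=j$, take a common point $\sigma e+u$ of the two old sets with $|\sigma|\le D$, and choose $x$ with $\xi^i=\sigma v_i/\|v_i\|$. If $i<j$, take $u=0$, with $x_l=R$ for $l\le i$ and $x_l=-R$ for $l>i$. Then $\xi^i=Rv_i$ and $\xi^j\le-Rv_j$ coordinatewise, so $\tau_i(\xi^i)\ge R$ and $\tau_j(\xi^j)\le-R$, and the old (S2) applies. In both cases all $|x_l|\le R$, and $(x,u)$ is a common point of the required kind.

\smallskip
\emph{Normals in (S3).} Let $(x,u)\in A'\cap C'$, with stages $j$ and $i$ as before whenever they are defined. Call (c3) \emph{essential} if $C'\ne C'_0$ and $|\tau_i(\xi^i)|\le D$. Call (a3) essential if $A'\ne A'_{mK+1}$ and $|\tau_j(\xi^j)|\le D$.

Since $u\in A_{K+1}\cap C_0$, the old (S4) shows that an inessential condition contributes only normals $(0,\nu)$, with $\nu\in N_{C_0}(u)$ or $\nu\in N_{A_{K+1}}(u)$ respectively. The $\R^m$-component of a normal from an essential (c3) is a nonpositive multiple of $\nabla\tau_i$. For an essential (a3) it is a nonnegative multiple of $\nabla\tau_j$.

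If (c3) is essential, then $(\Gamma\xi^i)_i\le2D$. Together with (c1) and \eqref{eq:gamma}, this gives
\begin{equation}\label{eq:essC}
x_i\le3D,\qquad \sum_{l\ne i}W_{il}\,(\xi^i_l+D)\le2D+8D+D=11D .
\end{equation}
In the same way, if (a3) is essential, then
\begin{equation}\label{eq:essA}
x_j\ge-3D,\qquad \sum_{l\ne j}W_{jl}\,(D-\xi^j_l)\le11D .
\end{equation}
All terms of these sums are nonnegative. We now check that each generator of $N_{A'}(x,u)$ has nonnegative inner product with each generator of $N_{C'}(x,u)$.

\begin{itemize}
\item \emph{(a1) with (c1), and (a2) with (c2).} By \eqref{eq:signs}, a negative product requires the two constraints to have the same index $l$. Such constraints are never active together: for the first pair because $\xi^j_l\le\xi^i_l$, and for the second because $R>0$.

\item \emph{(a2) with (c1) or (c3).} Let (a2) be active at $l$. By \eqref{eq:signs}, a negative product requires either that (c1) is active at $l$, or that $l=i$ and (c3) is essential. In both cases $x_l\le R$. But (c1) gives $\bar x\ge-2R$, so $x_l=\bar x+4R\ge2R$, a contradiction. The pairs (c2) with (a1) or (a3) are symmetric.

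\item \emph{(a1) with (c3).} The product vanishes unless (c3) is essential and (a1) is active at $l=i$. The latter gives $x_i\in\{4D,R+D\}$, contrary to \eqref{eq:essC}. The pair (c1) with (a3) is symmetric.

\item \emph{(a3) with (c3).} Suppose one condition is inessential. Its normals are normals of $A_{K+1}$ or $C_0$ at every point of $u+\R e$, so the old (S3) applies. If both are essential and $i=j$, the old (S3) applies at $\tau_i(\xi^i)e+u$, because $\|\nabla\tau_i\|=1$.

It remains to show that both cannot be essential when $i<j$. Suppose they are. For $i<l<j$ we have $(\xi^i_l+D)+(D-\xi^j_l)=2R+2D$, while \eqref{eq:essA} gives $\xi^i_j+D\ge R-2D$. The corresponding entries of $W$ are all at least $1/(4H_m(j-i))$. Adding the sums in \eqref{eq:essC} and \eqref{eq:essA} yields
\[
22D\ \ge\ \frac{(j-i)(R-2D)}{4H_m(j-i)} .
\]
This forces $R\le90H_mD$, a contradiction.\qedhere
\end{itemize}
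\end{proof}

\begin{corollary}\label{co:corridor}
For all integers $\ell\ge1$, $m\ge2$ and $J\ge0$, there is a corridor of length $\ell m^J$ and size $7\ell(850H_m\sqrt m)^J$ in dimension $1+J(m-1)$.
\end{corollary}
\begin{proof}
In $E=\R$ take $e=1$ and $A_{\ell+1}=C_0=\R$. For $1\le k\le\ell$, take $A_k=(-\infty,7k-6]$ and $C_k=[7k,\infty)$. This is a corridor of length $\ell$ and size $7\ell$. Apply Lemma~\ref{le:refine} $J$ times.
\end{proof}

\subsection{Trees of convex sets}\label{sec:tree}

We now stack $2^K$ copies of $E$. Two consecutive copies nearly touch along one of the sets $A_k$ and are far apart away from it. Compatibility ensures that a neighbourhood of $C_k$, taken across a whole subtree of copies, is still convex.

\begin{proposition}\label{prop:tree}
Suppose that $E$ contains a corridor of length $K$ and size $D$. Then there are a Hadamard manifold $\M$ of dimension $\dim E+1$, a point $p_0$, and nonempty closed convex sets $S_w\subset\B(p_0,2D+2)$, indexed by the binary words $w$ of length at most $K$, such that
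\[
S_{w0}\cup S_{w1}\subset S_w,\qquad \dist(S_{w0},S_{w1})\ge3,\qquad\text{whenever }|w|<K .
\]
\end{proposition}
\begin{proof}
Put $a=-De$ and $b=De$, so that $a\in A_k$ and $b\in C_k$ for all $k$. Choose $\delta>0$ with $\delta^2+4\delta D^2\le1$. Let $\eta$ be a smooth even probability density on $E$ supported in the ball of radius $\delta$. Define the smooth convex functions
\[
g_j=\dist^2(\cdot,A_j)*\eta+\delta\|\cdot-b\|^2,\qquad 1\le j\le K.
\]
Then $g_j(a)\le1$, and $g_j\ge\dist^2(\cdot,A_j)$ by Jensen's inequality.

The gradient $2(x-\cP_{A_j}x)$ of $\dist^2(\cdot,A_j)$ is $2$-Lipschitz, so the convolution changes it by at most $2\delta$. Write $r_k=\dist(\cdot,C_k)$. Since $b\in C_k$, we have $\langle x-b,x-\cP_{C_k}x\rangle\ge r_k(x)^2$. Lemma~\ref{le:compatible} now gives
\begin{equation}\label{eq:outward}
\langle\nabla g_j(x),\,x-\cP_{C_k}x\rangle\ \ge\ -2\delta r_k(x)+2\delta r_k(x)^2\ \ge\ 0\qquad\text{if }k<j\text{ and }r_k(x)\ge1 .
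\end{equation}

Write the integers $0,\dots,2^K-1$ with $K$ binary digits, most significant first. Let $k(l)$ be the first position at which $l$ and $l+1$ differ. Fix a smooth $\chi\ge0$ with support in $(0,1)$ and integral one, and set
\[
\varphi(x,s)=2^{-K}+\sum_{l=0}^{2^K-2}\chi(s-l)\,2^{K(g_{k(l)}(x)-2)} .
\]
Let $\M$ be the manifold of Lemma~\ref{le:twist}, and let $p_0=(a,0)$. For a word $w$ of length $k\ge1$, let $I_w$ be the real interval spanned by the integers whose expansions begin with $w$. Put
\[
T_w=\{(x,s):\ r_k(x)\le1,\ s\in I_w\}.
\]

We claim that $T_w$ is convex. Consider a geodesic $(x(\sigma),s(\sigma))$ with endpoints in $T_w$. Since $s$ is monotone, it stays in $I_w$. There, only terms with $k(l)>k$ contribute to $\varphi$. Suppose that $r_k(x(\sigma_0))>1$, and put $y=\cP_{C_k}x(\sigma_0)$ and $\nu=(x(\sigma_0)-y)/\|x(\sigma_0)-y\|$. The smooth function $\sigma\mapsto\langle\nu,x(\sigma)-y\rangle$ lies below $r_k\circ x$ and touches it at $\sigma_0$. Its second derivative at $\sigma_0$ is nonnegative by \eqref{eq:geodesic} and \eqref{eq:outward}. A continuous function with such a lower support at every point of an interval is convex there. So $r_k\circ x$ is convex on each component of $\{r_k\circ x>1\}$ and equals $1$ at both ends of it. This is impossible, which proves the claim.

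Next let $|w|=k-1$. The intervals $I_{w0}$ and $I_{w1}$ are separated by an interval $(l,l+1)$ with $k(l)=k$. Suppose that a curve of length at most $3$ joins $T_{w0}$ to $T_{w1}$. Its $x$-component stays within distance $4$ of $C_k$, hence at distance at least $2$ from $A_k$. So $g_k\ge4$ along the curve, and its length is at least $\int\varphi\,|ds|\ge2^{2K}\ge4$, a contradiction.

Finally, let $S_w$ be the intersection of $\B(p_0,2D+2)$ with the sets $T_v$, where $v$ runs over the nonempty prefixes of $w$. Since $g_j(a)\le1$, the curve $\{a\}\times[0,2^K-1]$ has length at most $2$. Hence $d(p_0,(b,l))\le2+2D$ for $0\le l\le 2^K-1$, and $(b,l)\in S_w$ whenever the expansion of $l$ begins with $w$.
\end{proof}

\subsection{Oracle complexity analysis}\label{sec:count}

We can now prove the main result.

\begin{theorem}\label{thm:lower}
For each $\varepsilon\in(0,1)$ there is $c>0$ with the following property. For all $n\ge2$, $\rho\ge1$ and $t>0$, there are an $n$-dimensional Hadamard manifold $\M$, a point $p_0$, and a finite family $\mathcal F$ of convex $1$-Lipschitz functions on $\M$, each with a minimizer in $\B(p_0,\rho t)$. If a randomized algorithm makes at most $T$ queries and, for every $f\in\mathcal F$, returns with probability at least $1/2$ a point within distance $t$ of $\Omega^*$, then
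\[
T+1\ \ge\ c\,\rho\,\min\{2^{cn},\rho^{1-\varepsilon}\}.
\]
This holds even if a query at $y$ reveals the restriction of $f$ to $\B(y,t)$.
\end{theorem}
\begin{proof}
By scaling the metric we may take $t=1$. By decreasing $c$ we may assume $\rho\ge16$. Fix $m\ge2$, depending only on $\varepsilon$, so large that $\Lambda:=m^{1/(2-\varepsilon)}\ge850H_m\sqrt m$. Let $J\ge0$ be the largest integer with $2+J(m-1)\le n$ and $16\Lambda^J\le\rho$, and let $\ell=\lfloor\rho/(16\Lambda^J)\rfloor$.

Corollary~\ref{co:corridor} and Proposition~\ref{prop:tree} give a tree $(S_w)$ of depth $K=\ell m^J$ inside $\B(p_0,\rho)$, in dimension at most $n$. Taking the product with a Euclidean space, and replacing $S_w$ by $S_w\times\{0\}$, makes the dimension exactly $n$. By maximality of $J$, either $J+1\ge n/m$ or $\Lambda^{J+1}>\rho/16$. Therefore
\begin{equation}\label{eq:K}
K\ \ge\ \frac{\rho}{32}\,\Lambda^{(1-\varepsilon)J}\ \ge\ \frac{\rho}{32\Lambda}\,\min\Bigl\{\Lambda^{(1-\varepsilon)n/m},\ (\rho/16)^{1-\varepsilon}\Bigr\}.
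\end{equation}
It suffices to show that $T+1\ge K/4$.

For $z\in\{0,1\}^K$, let $z|k$ be its prefix of length $k$. The family $\mathcal F$ consists of the functions
\[
f_z=\max_{1\le k\le K}\ (1+4\rho)^{-k}\,\dist(\cdot,S_{z|k}).
\]
Each is convex and $1$-Lipschitz, with solution set $S_z$. Suppose that $\dist(y,S_{z|k})\ge3/2$. On $\B(y,1)$ we then have $\dist(\cdot,S_{z|k})\ge1/2$. Hence, for $j>k$,
\[
\dist(\cdot,S_{z|j})\le\dist(\cdot,S_{z|k})+2\rho\le(1+4\rho)\dist(\cdot,S_{z|k})\qquad\text{on }\B(y,1).
\]
So the restriction of $f_z$ to $\B(y,1)$ is determined by $z|k$.

To each $y\in\M$ attach a word $\omega(y)\in\{0,1\}^K$, digit by digit: after the prefix $w$, the next digit is $1$ if $\dist(y,S_{w1})<3/2$, and $0$ otherwise. Siblings are at distance at least $3$. So if $\omega(y)$ and $z$ first differ at position $k$, then $\dist(y,S_{z|k})\ge3/2$. We may therefore answer a query $y$ by revealing $z$ up to and including its first disagreement with $\omega(y)$, or all of $z$ if there is none. Moreover, a successful output $y$ must satisfy $\omega(y)=z$.

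Draw $z$ uniformly, fix the random seed of the algorithm, and treat the output as query number $T+1$. At any time the algorithm knows a prefix of $z$, and the remaining digits are independent and uniform. A query lengthens this prefix by at most a geometric random variable of mean $2$. By Markov's inequality, the success probability is at most $2(T+1)/K$. Averaging over the seed gives $T+1\ge K/4$.
\end{proof}

\begin{corollary}\label{co:optimal}
If $\rho\to\infty$ and $n/\log\rho\to\infty$, then $\cN(n,\rho)=\rho^{2-o(1)}$. For no $\varepsilon>0$ is there a bound of the form $\cN(n,\rho)\le2^{o(n)}\rho^{2-\varepsilon}$.
\end{corollary}
\begin{proof}
The first claim follows from Theorem~\ref{thm:lower} and $\cN(n,\rho)\le\lceil\rho^2\rceil$. For the second, assume $\varepsilon<1$, apply the theorem with $\varepsilon/2$, and take $\rho=2^{cn}$.
\end{proof}

\begin{remark}\label{re:curv}
The curvature of these examples is only polynomial in $\rho$ on the search region. With $t=1$, we have $\|\nabla g_j\|=O(\rho)$ and $\|\nabla^2g_j\|\le4$ on $\B(p_0,\rho)$, and $K\le\rho^2$. By \eqref{eq:curv}, the sectional curvatures there are at least $-O(\rho^6)$.
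\end{remark}

\section{Averaged ball-proximal point method}\label{sec:upper}

We now fix the dimension $n\ge2$. We first show that RB--PPM gains nothing from this.

\begin{proposition}\label{prop:surface}
There is a Hadamard surface of bounded curvature with the following property. For every $K\ge1$ there are a convex Lipschitz function and a point $p_0$ with $\dist(p_0,\Omega^*)\le\sqrt{K+1}+\log K+2$, from which RB--PPM with $t=1$ needs at least $K$ steps.
\end{proposition}
\begin{proof}
Take a smooth probability density $h$ with mean zero and support in $(-\infty,1]$, equal to $c_0e^{r}$ for $r\le-1$, where $0<c_0\le1$ is small. Then $\varphi(r)=\int(r-r')_+h(r')\,dr'$ is positive and convex. It equals $r$ for $r\ge1$ and $c_0e^r$ for $r\le-1$. By Lemma~\ref{le:twist} and \eqref{eq:curv}, the metric $dr^2+\varphi(r)^2ds^2$ defines a Hadamard surface of bounded curvature. On $\{r\ge1\}$ it is flat, in polar coordinates.

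For $0\le k\le K$ let $q_k=(r_k,s_k)$, where $r_k=\sqrt{K-k+1}$, $s_0=0$ and $s_k=s_{k-1}+\arctan(1/r_k)$. The segment from $q_{k-1}$ to $q_k$ lies in the flat region and has length $1$. It meets the boundary of the convex set $L_k=\{s\ge s_k\}$ orthogonally. Hence $\B(q_{k-1},1)\cap L_k=\{q_k\}$.

Let $f_\lambda=\sum_{k=1}^K\lambda^k\dist(\cdot,L_k)$, whose solution set is $L_K$, and let $p_k^\lambda$ be the iterates from $p_0=q_0$. We show by induction that $p_k^\lambda\to q_k$ as $\lambda\downarrow0$. The point $y^\lambda$ of $\B(p^\lambda_{k-1},1)$ nearest to $q_k$ tends to $q_k$, which is interior to $L_j$ for $j<k$. So $f_\lambda(p^\lambda_k)\le f_\lambda(y^\lambda)=o(\lambda^k)$. Every cluster point of $p_k^\lambda$ therefore lies in $\B(q_{k-1},1)\cap L_k$, as required. In particular, $p^\lambda_{K-1}\notin L_K$ for small $\lambda$.

To bound the initial distance, move from $q_0$ to $r=-1-\log K$, and then from $s=0$ to $s=s_K\le K$.
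\end{proof}

In this example the chords of the trajectory pass much closer to the solution set than the iterates do. Our method exploits such shortcuts at every scale. Put $Q=4n3^n$ and fix an integer $m\ge4Q^2$.

The computation is divided into nested \emph{blocks}. A block of level $0$ is one oracle call. A block of level $j\ge1$ consists of $m$ blocks of level $j-1$, called its children, followed by an averaging step. For a block $B$, let $x_B$ be its starting point and $o_B$ its output. Let $z_B$ be an oracle answer of least value obtained within $B$, and put $r_B=d(x_B,z_B)$.

Let $B$ have level $j$, and let $B'\subseteq B$ have level $i$, with $1\le i\le j$. Write $B'=B_i\subset\dots\subset B_j=B$ for the blocks between them. Let $v_l$ be the point reached by moving from $x_{B'}$ towards $z_{B_l}$ by the distance $\min\{r_{B'}/2,\,d(x_{B'},z_{B_l})\}$. The \emph{probes} of $(B',B)$ are the $Q^{j-i+1}$ points $w_j$, counted with multiplicity, given by
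\[
w_{i-1}=x_{B'},\qquad w_l=\gamma_{w_{l-1}v_l}(\theta_l),\qquad \theta_l\in\Bigl\{0,\tfrac1Q,\dots,\tfrac{Q-1}Q\Bigr\},\quad i\le l\le j .
\]
Probes require no oracle calls.

\begin{algorithm}[H]
\begin{description}
\item[Step 0.] If $j=0$, call the oracle at $x_B$ and return its answer.
\item[Step 1.] Set $x_0=x_B$. For $i=1,\dots,m$, run a block of level $j-1$ from $x_{i-1}$ and call its output $x_i$.
\item[Step 2.] For $1\le i\le j$ and each block $B'\subseteq B$ of level $i$, give every probe of $(B',B)$ the weight $\frac12(2Q)^{-(j-i+1)}m^{-(j-i)}$. Give the remaining weight to $x_m$.
\item[Step 3.] Return the weighted mean $o_B$ of these points.
\end{description}
\caption{Averaged RB--PPM: a block $B$ of level $j$}\label{alg}
\end{algorithm}

The probes have total weight $\frac12\sum_{i=1}^j2^{-(j-i+1)}<\frac12$, so $x_m$ has weight at least $1/2$. A block of level $j$ makes $m^j$ oracle calls. All its points remain in the convex set $\operatorname{dom}f$.

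\subsection{Iteration complexity analysis}

The dimension enters only through the next lemma. The oscillation of a function on a set is its supremum minus its infimum.

\begin{lemma}\label{le:flag}
Let $y,z_0,\dots,z_n\in\M$ and $0<r\le\min_ld(y,z_l)$. Let $v_l$ be the point at distance $r$ from $y$ on the segment to $z_l$. Put $\Sigma_{-1}=\{y\}$, and let $\Sigma_l$ be the union of the segments from points of $\Sigma_{l-1}$ to $v_l$. Then, for some $l\in\{1,\dots,n\}$, the oscillation of $d(\cdot,z_l)$ on $\Sigma_{l-1}$ is at least $3^{-n}r$.
\end{lemma}
\begin{proof}
Let $\delta$ be the largest of these $n$ oscillations. Consider a simplex with vertices $e_{-1},e_0,\dots,e_n$. Define a continuous map $\Phi$ from it to $\B(y,r)$ by $\Phi(e_{-1})=y$ and
\[
\Phi\bigl((1-\theta)\sigma+\theta e_l\bigr)=\gamma_{\Phi(\sigma)v_l}(\theta),\qquad \sigma\in[e_{-1},\dots,e_{l-1}].
\]
It maps $[e_{-1},\dots,e_l]$ onto $\Sigma_l$. Let $\mu_l$ be the least distance between the images of two disjoint nonempty faces of $[e_{-1},\dots,e_l]$. Then $r=\mu_0\ge\mu_1\ge\cdots$, and $\mu_n=0$ by Theorem~\ref{thm:radon}. We claim that
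\begin{equation}\label{eq:mu}
\mu_{l-1}\le3\mu_l+2\delta,\qquad 1\le l\le n .
\end{equation}

Let $x\in\Phi(F)$ and $x'\in\Phi(F')$ realize $\mu_l$. The claim is clear unless one face, say $F$, contains $e_l$. Then $x'\in\Sigma_{l-1}$, and $x=\gamma_{wv_l}(\theta)$ with $w\in\Sigma_{l-1}$. If $F=\{e_l\}$ we take $\theta=1$. Otherwise we take $w$ in the image of the face of $F$ opposite $e_l$.

Let $M$ be the maximum of $d(\cdot,z_l)$ on $\Sigma_{l-1}$. Since $d(v_l,z_l)=d(y,z_l)-r\le M-r$, convexity gives $d(x,z_l)\le M-\theta r$. Also $d(x',z_l)\ge M-\delta$. Hence $\theta r\le\mu_l+\delta$. If $F=\{e_l\}$, then $\mu_{l-1}\le r\le\mu_l+\delta$. Otherwise $\mu_{l-1}\le d(w,x')\le2\theta r+\mu_l\le3\mu_l+2\delta$. This proves \eqref{eq:mu}. Iterating it gives $r\le(3^n-1)\delta$.
\end{proof}

We also need an elementary fact about sequences. Its proof starts with the rising-sun argument of F.~Riesz.

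\begin{lemma}\label{le:sequence}
Let $0<\kappa\le1$, and let $u_1,\dots,u_J$ be real numbers with $u_{j+1}-u_j\le1$. Suppose that for all $1\le j_0<\dots<j_n\le J$ there is $l\in\{1,\dots,n\}$ with
\begin{equation}\label{eq:seq}
u_{j_l}-u_{j_0}\le\kappa+2(j_{l-1}-j_0).
\end{equation}
Then $u_J-u_1\le\max\{2\kappa J,\ 6J^{(n-2)/(n-1)}\}$.
\end{lemma}
\begin{proof}
Suppose that $G=u_J-u_1$ exceeds this maximum. Put $\beta=G/(2J)$, so that $\kappa<\beta\le1/2$. Let $j_0$ minimize $u_j-\beta j$, and write $v(a)=u_{j_0+a}-u_{j_0}$ for $0\le a\le J-j_0$. Then $\beta a\le v(a)\le a$ and $v(J-j_0)\ge G/2$.

Put $a_0=0$ and $b_l=\kappa+2a_l$. Let $a_l$ be the least $a$ with $v(a)>b_{l-1}$, which exists if $b_{l-1}<G/2$. Then $a_l>a_{l-1}$, and $\beta(a_l-1)\le b_{l-1}$ by minimality. Since $\kappa<\beta$, this gives $a_1=1$ and $2\le b_1\le3$. For $l\ge2$ it gives $b_l\le3+2b_{l-1}/\beta\le3b_{l-1}/\beta$. Hence, for $l\le n-1$,
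\[
b_l\le3(6J/G)^{n-2}<G/2 .
\]
So $a_1,\dots,a_n$ all exist, and the indices $j_l=j_0+a_l$ violate \eqref{eq:seq} for every $l$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $n\ge2$, $Q=4n3^n$ and $\Lambda=4Q^2$. For $k=1,2,\dots$, run Algorithm~\ref{alg} from $p_0$ with $m=\Lambda^k$ and level $J=k^{n-1}$. On every $n$-dimensional Hadamard manifold, the oracle returns a minimizer within
\[
2\,\Lambda^{\left((\log_\Lambda\rho)^{1/n}+9\right)^n}\ \le\ C_n\,\rho\,\exp\bigl(C_n(\log\rho)^{1-1/n}\bigr)
\]
calls, where $C_n$ depends only on $n$.
\end{theorem}
\begin{proof}
Consider a run in which no answer is a minimizer. We show that
\begin{equation}\label{eq:goal}
k^{n-1}(k-8)\le\log_\Lambda\rho .
\end{equation}
This fails for $k=\lfloor(\log_\Lambda\rho)^{1/n}\rfloor+9$. Run $k$ costs $\Lambda^{k^n}$ calls, so the theorem follows by summation.

\smallskip
\emph{Progress within a block.} Call $z$ \emph{admissible} for $B$ if $f(z)\le f(z_B)$. For such $z$, every point generated in $B$ lies in $\B(z,d(x_B,z))$. This follows by induction on the level, from Lemma~\ref{le:step} and the convexity of balls. Consequently, for $B'\subseteq B$,
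\begin{equation}\label{eq:sizes}
t\le r_{B'}\le2\,d(x_{B'},z_B)\le2r_B ,
\end{equation}
and the top block has $r_B\le2\rho t$. In particular, the points $v_l$ that define the probes are at distance exactly $r_{B'}/2$ from $x_{B'}$.

For admissible $z$, define the nonnegative numbers
\[
\Delta_B(z)=d(x_B,z)-d(o_B,z),\qquad
\delta_{B',B}(z)=\max_w\,\bigl(d(x_B,z)-d(w,z)\bigr),
\]
where $w$ runs over the probes of $(B',B)$. By \eqref{eq:jensen}, $\Delta_B(z)$ is at least the weighted sum of the nonnegative numbers $d(x_B,z)-d(w,z)$, over all points $w$ averaged in Step~3. For $B$ of level $j$ and $1\le i\le j$, it follows that
\begin{equation}\label{eq:progress}
\sum_{B'\text{ child of }B}\Delta_{B'}(z)\le2\Delta_B(z),\qquad
\frac1{m^{j-i}}\sum_{B'\subseteq B\text{ of level }i}\delta_{B',B}(z)\le2(2Q)^{j-i+1}\Delta_B(z).
\end{equation}

\smallskip
\emph{Using the dimension.} Let $B_1\subset\dots\subset B_J$ be a chain of blocks indexed by level, and fix $1\le j_0<\dots<j_n\le J$. Apply Lemma~\ref{le:flag} with $y=x_{B_{j_0}}$, $r=r_{B_{j_0}}/2$ and $z_l=z_{B_{j_l}}$.

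A point of $\Sigma_{l-1}$ is described by $l$ parameters in $[0,1]$. Rounding them down to the grid moves the point by at most $2nr/Q=3^{-n}r/2$. The rounded point is a probe of $(B_{j_0},B_{j_{l-1}})$, with parameter zero at the unused levels. Moreover, $\Sigma_{l-1}\subset\B(z_l,d(x_{B_{j_{l-1}}},z_l))$, because this ball contains $y,z_0,\dots,z_{l-1}$. So the oscillation of $d(\cdot,z_l)$ on $\Sigma_{l-1}$ is at most $\delta_{B_{j_0},B_{j_{l-1}}}(z_l)+3^{-n}r/2$. The lemma yields
\begin{equation}\label{eq:chain}
r_{B_{j_0}}\le4\cdot3^n\sum_{l=1}^n\delta_{B_{j_0},B_{j_{l-1}}}(z_l).
\end{equation}

Now choose the chain uniformly at random, and put $R_j=\mathbb E\,r_{B_j}$. The point $z_l$ is determined by $B_{j_l}$ and is admissible for all its sub-blocks. Condition first on $B_{j_{l-1}}$ and then on $B_{j_l}$. By \eqref{eq:progress} and $\Delta_B(z_B)\le r_B$,
\[
\mathbb E\,\delta_{B_{j_0},B_{j_{l-1}}}(z_l)\le2(2Q)^{j_{l-1}-j_0+1}\,(2/m)^{j_l-j_{l-1}}\,R_{j_l}.
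\]
Take expectations in \eqref{eq:chain} and keep the largest term. With $U_j=(2/m)^jR_j$, we obtain, for some $l$,
\[
U_{j_0}\le4Q^2\,(Qm)^{j_{l-1}-j_0}\,U_{j_l}.
\]

\smallskip
\emph{Conclusion.} The numbers $u_j=-\log_mU_j$ thus satisfy \eqref{eq:seq} with $\kappa=1/k$. By \eqref{eq:sizes}, $R_j\le2R_{j+1}$, so $u_{j+1}-u_j\le1$. Lemma~\ref{le:sequence} gives $u_J-u_1\le6k^{n-2}$. Since $R_1\ge t$ and $R_J\le2\rho t$,
\[
\frac{(m/2)^{J-1}}{2\rho}\le\frac{U_1}{U_J}\le\Lambda^{6k^{n-1}} .
\]
Hence $\Lambda^{k^n}=m^J\le\rho\,m\,2^J\Lambda^{6k^{n-1}}\le\rho\,\Lambda^{8k^{n-1}}$, which is \eqref{eq:goal}.
\end{proof}

Returning the best answer seen, and combining Theorems~\ref{thm:lower} and~\ref{thm:upper}, we obtain the exponent in fixed dimension.

\begin{corollary}
For every fixed $n\ge2$, we have $\cN(n,\rho)=\rho^{1+o(1)}$ as $\rho\to\infty$.
\end{corollary}

\begin{remark}
The method needs no knowledge of $\rho$ or of the curvature. Run $k$ computes $O(J^3Q^Jm^J)$ points on geodesic segments, so for fixed $n$ the total number of geometric operations is also $\rho^{1+o(1)}$. Since $\log\Lambda=O(n)$, the explicit bound in Theorem~\ref{thm:upper} remains $\rho^{1+o(1)}$ for $n\le\log\log\rho/(2\log\log\log\rho)$.
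\end{remark}

\section{Final remarks}\label{sec:final}

In Euclidean space, forcing $\rho^{2-\varepsilon}$ ball queries requires a dimension polynomial in $\rho$. On Hadamard manifolds, dimension $O_\varepsilon(\log\rho)$ suffices. The benchmark $\lceil\rho^2\rceil$ of \cite{Babu} is therefore essentially the best curvature-free guarantee that any method can offer without paying exponentially in the dimension.

The scope of the results is limited in three ways. First, the lower bound concerns locating a minimizer to within distance $t$. A small objective gap is a weaker requirement, for which \cite{Babu} gives a linear rate. Second, the hard manifolds depend on $\rho$ and are strongly curved (Remark~\ref{re:curv}), so the bound does not apply to a fixed space such as the positive definite matrices. Third, the constants in Theorem~\ref{thm:upper} are very large. That theorem determines an exponent, and we do not propose Algorithm~\ref{alg} as a practical solver.

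We have not located the transition between the exponents $1$ and $2$ more precisely than between $n\approx\log\log\rho/\log\log\log\rho$ and $n\approx\log\rho$. Nor have we determined the exact size of the factor $\rho^{o(1)}$ on manifolds of fixed dimension.

\begin{thebibliography}{99}\small
\bibitem{Babu} F.~Babu, O.~P. Ferreira, L.~F. Prudente, J.-C. Yao, and X.~Zhao. Ball-proximal point method on a Hadamard manifolds. arXiv:2605.03815, 2026.
\bibitem{BB} E.~G. Bajm\'oczy and I.~B\'ar\'any. On a common generalization of Borsuk's and Radon's theorem. \emph{Acta Math. Acad. Sci. Hungar.}, 34:347--350, 1979.
\bibitem{BO} R.~L. Bishop and B.~O'Neill. Manifolds of negative curvature. \emph{Trans. Amer. Math. Soc.}, 145:1--49, 1969.
\bibitem{BH} M.~R. Bridson and A.~Haefliger. \emph{Metric Spaces of Non-Positive Curvature}. Springer, 1999.
\bibitem{Carmon} Y.~Carmon, A.~Jambulapati, Q.~Jiang, Y.~Jin, Y.~T. Lee, A.~Sidford, and K.~Tian. Acceleration with a ball optimization oracle. In \emph{NeurIPS}, 2020.
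\bibitem{Cri} C.~Criscitiello. Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space. arXiv:2610.26815, 2026.
\bibitem{CB} C.~Criscitiello and N.~Boumal. Curvature and complexity: better lower bounds for geodesically convex optimization. In \emph{COLT}, 2023. arXiv:2306.02959.
\bibitem{DDDL} A.~Daniilidis, G.~David, E.~Durand-Cartagena, and A.~Lemenant. Rectifiability of self-contracted curves in the Euclidean space and applications. arXiv:1211.3227.
\bibitem{GLRR} K.~Gruntkowska, H.~Li, A.~Rane, and P.~Richt\'arik. The ball-proximal (=``broximal'') point method: a new algorithm, convergence theory, and applications. arXiv:2502.02002, 2025.
\bibitem{HM} L.~Hamilton and A.~Moitra. A no-go theorem for robust acceleration in the hyperbolic plane. In \emph{NeurIPS}, 2021.
\bibitem{Kleiner} B.~Kleiner. The local structure of length spaces with curvature bounded above. \emph{Math. Z.}, 231:409--456, 1999.
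\bibitem{LOZ} N.~Lebedeva, S.~Ohta, and V.~Zolotov. Self-contracted curves in spaces with weak lower curvature bound. arXiv:1902.01594.
\bibitem{MP} P.~Manselli and C.~Pucci. Maximum length of steepest descent curves for quasi-convex functions. \emph{Geom. Dedicata}, 38:211--227, 1991.
\bibitem{NY} A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Ohta} S.~Ohta. Self-contracted curves in CAT(0)-spaces and their rectifiability. arXiv:1711.09284.
\bibitem{RL} P.~Richt\'arik and H.~Li. A sharper theory of ball-proximal optimization: convergence and radius selection. arXiv:2609.35147, 2026.
\bibitem{Rusciano} A.~Rusciano. A Riemannian corollary of Helly's theorem. arXiv:1804.10738.
\bibitem{Sturm} K.-T. Sturm. Probability measures on metric spaces of nonpositive curvature. \emph{Contemp. Math.}, 338:357--390, 2003.
\bibitem{Wu} W.~Wu, H.~Zhang, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin. Geodesically convex optimization in hyperbolic space: matching lower bounds. arXiv:2610.12184, 2026.
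\end{thebibliography}

\end{document}
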